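# On the Local Structure of Block Isotropic Gaussian Fields: A Short Proof by Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A block isotropic Gaussian field is obtained by antisymmetrizing an isotropic Gaussian field on $\mathbb R^D\times\mathbb R^D$. For twice mean-square differentiable fields, Jeong and Strang found the joint law of the gradient and Hessian blocks at a matched input, and the covariance of the error in the quadratic approximation. We derive both results, under the same smoothness assumptions, from one first-order expansion of a scalar function. No fourth derivatives of the kernel are computed, and no sums over indices are needed. Under their monotonicity assumption, the parallelogram law then gives a dimension-free bound on the pointwise error quantiles at levels $p\ge 1/2$. The bound holds over ellipsoids and extends to Gaussian inputs independent of the field. The originally printed bound needs four corrections, and we show by example that each is necessary.

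## 1 Introduction

A function of two inputs is skew-symmetric if exchanging the inputs changes its sign. Such functions describe the advantage of one competitor over another [3] and the flow along an edge of a network [4]. A natural random model is $f(x^{(1)},x^{(2)})=u(x^{(1)},x^{(2)})-u(x^{(2)},x^{(1)})$, where $u$ is an isotropic Gaussian field [4].

When both inputs lie near a common point, one would like to replace $f$ by its quadratic Taylor polynomial. The main result of Jeong and Strang [1] describes this replacement for sufficiently smooth kernels. It has three parts.

1. The gradient block and the two Hessian blocks are independent and follow standard Gaussian ensembles (Theorem 4 below).
2. The error is a Gaussian field with an explicit covariance (Theorem 5).
3. For monotone kernel profiles, the pointwise error quantiles obey a bound that does not depend on the dimension (Theorem 6).

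The proof in [1] differentiates the kernel entry by entry up to fourth order. It then contracts indices to find the covariance of the approximation, and contracts them again to find the covariance between the approximation and the field. These calculations occupy three appendices, and the revised version [2] keeps this route. To obtain the bound, [1] reduces to the plane, passes to polar coordinates, and optimizes separately in different regimes.

We take the covariances in the opposite order. In terms of the sum and difference of the inputs, the covariance between the field and its approximation comes from a single first-order expansion. Rescaling one input gives all the remaining covariances. The same coordinates merge the two Hessian blocks into one matrix with independent entries, and reduce the optimization to the inequality $4\alpha\beta\le(\alpha+\beta)^2$.

Several ingredients are known. The kernel formula (2) appears in [4], and the symmetries of the derivative blocks appear in [3, Section 2.1]. Sum and difference coordinates are the usual ones for two-body problems. The splitting of a Gaussian matrix in Lemma 1 is classical; see [6, Appendix A]. The covariances of the derivatives of an isotropic field are also classical [5, Lemma 3.2], although we do not use them. Bounding the variance term by term and conditioning on the inputs are ideas from [1]. We prove everything we use, apart from the general facts in Section 2.1.

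Theorems 4 and 5 recover the results of [1] in full. The last theorem of [1] is false as printed, so Theorem 6 is a corrected form; Section 5.2 lists the differences. The revision [2] has its own variance envelope under the same monotonicity assumption. We have not compared the two formulas, and claim no priority for the corrected bound. The cubic and simultaneous bounds that [2] adds under a stronger assumption are not treated here.

Section 2 collects preliminaries, and Section 3 expands the kernel. Section 4 identifies the law of the derivatives. Section 5 derives the error covariance and the bound. The counterexamples are in Appendix A, which the proofs do not use.

## 2 Preliminaries on Gaussian Fields and Matrices

### 2.1 Mean-Square Expansions

Let $f$ be a centered Gaussian field on $\mathbb R^n$ whose covariance function is $C^4$. We use the following standard facts [7], [8, Lemma 4.34]. The map $x\mapsto f(x)$ is twice continuously differentiable with values in $L^2(\Omega)$. The values and derivatives of $f$ are centered and jointly Gaussian. The field has a jointly measurable version, which we always take.

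If $f(0)=0$, Taylor's formula gives, for each fixed $x$,

$$
f(tx)=t f_1(x)+t^2 f_2(x)+o(t^2)\quad\text{in }L^2(\Omega)\text{ as }t\to0, \tag{1}
$$

where $f_1(x)=\nabla f(0)^{\mathsf T}x$ and $f_2(x)=\tfrac12x^{\mathsf T}\nabla^2f(0)\,x$. By the Cauchy–Schwarz inequality, the remainder is still $o(t^2)$ after multiplying by a fixed square-integrable variable and taking expectations.

### 2.2 Gaussian Matrix Ensembles

**Definition 1 (GOE and GSOE).** A $\mathrm{GOE}(D)$ matrix is symmetric, with independent entries on and above the diagonal. These are $\mathcal N(0,2)$ on the diagonal and $\mathcal N(0,1)$ above it. A $\mathrm{GSOE}(D)$ matrix is skew-symmetric, with independent $\mathcal N(0,1)$ entries above the diagonal.

**Lemma 1 (Splitting a Gaussian Matrix).** *Let $M\in\mathbb R^{D\times D}$ have independent $\mathcal N(0,2c)$ entries, where $c\ge0$. Then $(M+M^{\mathsf T})/2$ and $(M-M^{\mathsf T})/2$ are independent, with laws $\sqrt c\,\mathrm{GOE}(D)$ and $\sqrt c\,\mathrm{GSOE}(D)$.*

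*Proof.* The variables $M_{ii}$ and $(M_{ij}\pm M_{ji})/2$, for $i<j$, are jointly Gaussian and pairwise uncorrelated. Their variances are $2c$ and $c$, respectively. ∎

## 3 Block Isotropic Fields in Sum and Difference Coordinates

Let $D\ge1$. For $x=(x^{(1)},x^{(2)})\in\mathbb R^D\times\mathbb R^D$, write $x^{\mathrm{flip}}=(x^{(2)},x^{(1)})$. The following assumption is in force throughout.

**Assumption 1 (Smooth Block Isotropic Field).** We have $f(x)=u(x)-u(x^{\mathrm{flip}})$, where $u$ is a centered Gaussian field with covariance $h(\|x-y\|^2)$. The profile $h$ is in $C^2([0,\infty))$, and the covariance $k_f$ of $f$ is $C^4$.

The flip is an isometry and is its own inverse. Hence the four terms of $\mathbb E[f(x)f(y)]$ agree in pairs, and

$$
k_f(x,y)=2\Big[h\big(\|x-y\|^2\big)-h\big(\|x-y^{\mathrm{flip}}\|^2\big)\Big]. \tag{2}
$$

**Convention.** We expand about a matched input $z=(z^*,z^*)$. Translation by $z$ commutes with the flip and preserves the law of $u$, so we take $z=0$. For general $z$, replace $x,y$ by $x-z,y-z$ in the formulas below.

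**Notation (Sum and Difference Coordinates).** Set

$$
x^\pm=x^{(1)}\pm x^{(2)},\qquad \alpha=\langle x^-,y^-\rangle,\qquad \beta=\langle x^+,y^+\rangle .
$$

The map $x\mapsto(x^-,x^+)$ is a linear bijection. The flip negates $x^-$ and fixes $x^+$. Expanding the inner products gives

$$
2\langle x,y\rangle=\beta+\alpha,\qquad 2\langle x,y^{\mathrm{flip}}\rangle=\beta-\alpha. \tag{3}
$$

**Lemma 2 (Expansion of the Kernel).** *For fixed $x,y$, as $t\to0$,*

$$
k_f(x,ty)=-4h'(\|x\|^2)\,\alpha\,t+4h''(\|x\|^2)\,\alpha\beta\,t^2+o(t^2).
$$

*Proof.* By (2), (3), and the fundamental theorem of calculus,

$$
k_f(x,ty)=-2t\alpha\int_{-1}^1h'\big(\|x\|^2+t(\theta\alpha-\beta)+t^2\|y\|^2\big)\,d\theta .
$$

The argument of $h'$ lies between two squared distances, so it is nonnegative. Uniformly in $\theta$, the integrand equals $h'(\|x\|^2)+t(\theta\alpha-\beta)h''(\|x\|^2)+o(t)$. The term containing $\theta$ integrates to zero. ∎

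## 4 Local Quadratic Approximation

### 4.1 The Taylor Polynomial at a Matched Input

Since $f(0)=0$, the quadratic approximation is $\tilde f=f_1+f_2$. By uniqueness of the coefficients in (1), both $f_1$ and $f_2$ change sign under the flip. Every monomial in them therefore has odd degree in $x^-$, and that degree must be one. Thus

$$
f_1(x)=g^{\mathsf T}x^-,\qquad f_2(x)=\tfrac12(x^-)^{\mathsf T}Mx^+ \tag{4}
$$

for a random vector $g$ and a random $D\times D$ matrix $M$.

Write $H^{(a,b)}$ for the $D\times D$ blocks of $\nabla^2f(0)$. Substituting $x^\pm=x^{(1)}\pm x^{(2)}$ in (4) gives $\nabla f(0)=(g,-g)$ and

$$
H^{(1,1)}=-H^{(2,2)}=\frac{M+M^{\mathsf T}}2,\qquad H^{(1,2)}=-H^{(2,1)}=\frac{M-M^{\mathsf T}}2. \tag{5}
$$

In particular, $g$ and $M=H^{(1,1)}+H^{(1,2)}$ are centered and jointly Gaussian.

**Proposition 3 (Covariances of the Taylor Terms).** *For all $x,y$,*

$$
\mathbb E[f(x)f_1(y)]=-4h'(\|x\|^2)\,\alpha,\qquad \mathbb E[f(x)f_2(y)]=4h''(\|x\|^2)\,\alpha\beta, \tag{6}
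$$

$$
\mathbb E[f_1(x)f_1(y)]=-4h'(0)\,\alpha,\qquad \mathbb E[f_2(x)f_1(y)]=0,\qquad \mathbb E[f_2(x)f_2(y)]=4h''(0)\,\alpha\beta. \tag{7}
$$

*Proof.* Expand $f(ty)$ by (1) in $k_f(x,ty)=\mathbb E[f(x)f(ty)]$. Comparing coefficients with Lemma 2 gives (6).

Now replace $x$ by $tx$ in (6). This multiplies each of $\alpha,\beta$ by $t$, so

$$
\mathbb E[f(tx)f_1(y)]=-4h'(0)\,\alpha\,t+O(t^3),\qquad \mathbb E[f(tx)f_2(y)]=4h''(0)\,\alpha\beta\,t^2+o(t^2).
$$

Expanding $f(tx)$ by (1) and comparing coefficients gives (7). ∎

### 4.2 Distribution of the Gradient and Hessian Blocks

**Theorem 4 (Joint Law of the Derivative Blocks).** *Under Assumption 1, the blocks $g$, $H^{(1,1)}$, $H^{(1,2)}$ are mutually independent, and*

$$
g\sim\mathcal N\big(0,-4h'(0)I_D\big),\qquad H^{(1,1)}\sim\sqrt{8h''(0)}\;\mathrm{GOE}(D),\qquad H^{(1,2)}\sim\sqrt{8h''(0)}\;\mathrm{GSOE}(D).
$$

*Proof.* In (4) and (7), take $(x^-,x^+,y^-,y^+)=(e_i,e_j,e_k,e_l)$, where the $e_i$ are the standard basis vectors. This gives

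$$
\mathbb E[g_ig_k]=-4h'(0)\delta_{ik},\qquad \mathbb E[M_{ij}g_k]=0,\qquad \mathbb E[M_{ij}M_{kl}]=16h''(0)\delta_{ik}\delta_{jl}.
$$

The entries of $g$ and $M$ are jointly Gaussian and uncorrelated, so they are independent. Apply Lemma 1 to (5) with $c=8h''(0)$. ∎

## 5 Error Induced by the Approximation

### 5.1 The Error Field

The error $\mathcal E=\tilde f-f$ is a centered Gaussian field, since $f$ and its derivatives are centered and jointly Gaussian.

**Theorem 5 (Covariance of the Approximation and of the Error).** *Under Assumption 1, the covariance of $\tilde f$ is $k_{\tilde f}(x,y)=-4h'(0)\alpha+4h''(0)\alpha\beta$, and the covariance of $\mathcal E$ is*

$$
\begin{aligned}
k_{\mathcal E}(x,y)=k_f(x,y)&+4\alpha\big[h'(\|x\|^2)+h'(\|y\|^2)-h'(0)\big]\\
&-4\alpha\beta\big[h''(\|x\|^2)+h''(\|y\|^2)-h''(0)\big].
\end{aligned}
$$

*Proof.* The first formula follows from (7). For the second, insert (6) into

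$$
k_{\mathcal E}(x,y)=k_f(x,y)+k_{\tilde f}(x,y)-\mathbb E[f(x)\tilde f(y)]-\mathbb E[f(y)\tilde f(x)].\qquad ∎
$$

**Remark.** By (3), we have $\alpha=\langle x,y\rangle-\langle x,y^{\mathrm{flip}}\rangle$ and $\alpha\beta=\langle x,y\rangle^2-\langle x,y^{\mathrm{flip}}\rangle^2$. These substitutions give the formulas in the notation of [1]. Both covariances depend only on $\|x\|,\|y\|,\alpha,\beta$. Hence the laws of $\tilde f$ and $\mathcal E$ are unchanged when the same orthogonal map is applied to both components of the input.

### 5.2 Error Bounds over Ellipsoids and for Random Inputs

We use the monotonicity assumption of [1], in the form given in [2, Assumption 2].

**Assumption 2 (Monotone Profile).** Each of $h$, $-h'$, $h''$ is nonnegative and nonincreasing.

The functions

$$
A(s)=2h'(s)-h'(0),\qquad B(s)=h''(0)-2h''(s)
$$

are then nondecreasing. With $c_+=\max(c,0)$, define the nondecreasing function

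$$
V(R)=2\big[h(0)-h(8R^2)\big]+16R^2A(2R^2)_++16R^4B(2R^2)_+ .
$$

**Definition 2 (Error Quantiles).** For a fixed or random input $X$ and a level $\delta\in(0,1)$, let

$$
b^*_\delta(X)=\inf\{b:\mathbb P[\mathcal E(X)\le b]>\delta\}.
$$

Let $\Phi$ and $F_D$ be the standard normal and $\chi^2_D$ distribution functions. Let $\Sigma$ be a positive definite $D\times D$ matrix with largest eigenvalue $\lambda_1$.

**Theorem 6 (Dimension-Free Error Bound).** *Suppose Assumptions 1 and 2 hold, and let $p\in[1/2,1)$.*

*(a) If $\|x\|^2\le2R^2$, then*

$$
\operatorname{Var}\mathcal E(x)\le V(R),\qquad b_p^*(x)\le\Phi^{-1}(p)\sqrt{V(R)}.
$$

*In particular, this holds with $R^2=\lambda_1r^2$ for all $x^{(1)},x^{(2)}$ in the ellipsoid $\{v:v^{\mathsf T}\Sigma^{-1}v\le r^2\}$.*

*(b) Let $X^{(1)},X^{(2)}\sim\mathcal N(0,\Sigma)$ be independent of each other and of the field. For $p'\in(0,1)$ and $R^2=\lambda_1F_D^{-1}(\sqrt{p'})$,*

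$$
b^*_{pp'}(X)\le\Phi^{-1}(p)\sqrt{V(R)}.
$$

*Proof.* (a) Put $y=x$ in Theorem 5, so that $\alpha=\|x^-\|^2$ and $\beta=\|x^+\|^2$. Then

$$
\operatorname{Var}\mathcal E(x)=2\big[h(0)-h(2\alpha)\big]+4\alpha A(\|x\|^2)+4\alpha\beta B(\|x\|^2). \tag{8}
$$

The parallelogram law gives $\alpha+\beta=2\|x\|^2\le4R^2$. Hence $0\le\alpha\le4R^2$ and $0\le\alpha\beta\le4R^4$. By monotonicity, each term of (8) is at most the corresponding term of $V(R)$. The quantile bound follows because $\mathcal E(x)$ is centered Gaussian and $\Phi^{-1}(p)\ge0$. Finally, every point $v$ of the ellipsoid satisfies $\|v\|^2\le\lambda_1r^2$.

(b) Let $\tau=\Phi^{-1}(p)\sqrt{V(R)}\ge0$. With probability $p'$, both inputs lie in the ellipsoid with $r^2=F_D^{-1}(\sqrt{p'})$. For such inputs $x$, part (a) gives $\mathbb P[\mathcal E(x)\le\tau]\ge p$. For all other inputs this probability is at least $1/2$. Conditioning on $X$ yields

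$$
\mathbb P[\mathcal E(X)\le\tau]\ge pp'+\tfrac12(1-p')>pp'.\qquad ∎
$$

**Remark (Comparison with the Printed Bound).** The local and far variance bounds of [1] are

$$
\phi(R)=2\big[h(0)-h(8R^2)\big],\qquad \psi(R)=\phi(R)+16R^2A(2R^2)+16R^4B(2R^2).
$$

In the local regime, $A(2R^2)$ and $B(2R^2)$ are nonpositive, so $V=\phi$. In the far regime, both are nonnegative, so $V=\psi$. Both variance bounds are therefore recovered with the same constants. In the transitional regime between them, $V(R)\le\psi(R')$ for every far radius $R'\ge R$. This is the estimate that the set-inclusion argument of [1] supports.

The last theorem of [1] asserts, for all $p,p'\in(0,1)$, the bound $\Phi^{-1}(p)\phi(R)$ in the local regime and $\Phi^{-1}(p)\psi(R)$ otherwise. Theorem 6(b) differs from it in four ways.

1. It uses $V(R)$ in place of $\psi(R)$ in the transitional regime.
2. It takes the square root of the variance bound.
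3. Its confidence level is $pp'$, as in the proof in [1]. The definition there uses $1-pp'$.
4. It requires $p\ge1/2$.

Appendix A shows that undoing any one of these changes makes the statement false.

### 5.3 Asymptotic Behavior in the Radius and the Dimension

**Corollary 7 (Small and Large Regions).** *Under Assumptions 1 and 2, with $h(\infty)=\lim_{s\to\infty}h(s)$,*

$$
\begin{aligned}
V(R)&=-16h'(0)R^2+O(R^4) &&\text{as }R\to0,\\
V(R)&=16h''(0)R^4-16h'(0)R^2+2\big[h(0)-h(\infty)\big]+o(1) &&\text{as }R\to\infty .
\end{aligned}
$$

*Proof.* Since $A(0)=h'(0)\le0$, we have $A(s)_+=O(s)$ as $s\to0$. Also, $B$ is bounded. Expanding $h$ at zero gives the first line.

As $s\to\infty$, monotonicity gives $s|h'(2s)|\le h(s)-h(2s)\to0$, and then $s^2h''(2s)\le s|h'(s)|\to0$. Thus $A(s)_+=-h'(0)+o(s^{-1})$ and $B(s)_+=h''(0)+o(s^{-2})$, which gives the second line. ∎

For a fixed profile $h$, the dimension enters Theorem 6(b) only through $R$. By the law of large numbers, $F_D^{-1}(\sqrt{p'})/D\to1$. Holding $R$ fixed, and with it the bound, therefore corresponds to $\lambda_1\sim R^2/D$. This is the rate found in [1].

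## 6 Conclusion

For a smooth block isotropic field, the law of the derivative blocks and the covariance of the error both follow from Lemma 2 by comparing coefficients twice. The GOE and GSOE blocks are the symmetric and skew-symmetric parts of one matrix with independent entries. For monotone profiles, the parallelogram law bounds the error variance in all regimes at once.

## Appendix A: Necessity of the Corrections

Fix any $D\ge1$, and let $X$ and $R$ be as in Theorem 6(b).

### A.1 The Transitional Regime

Take $\Sigma=I_D$, fix $p'$, and let

$$
h_n(s)=n^2e^{-s/n}+n^{-2}e^{-ns}.
$$

This is a sum of two squared exponential profiles, so Assumptions 1 and 2 hold. For fixed $s>0$, as $n\to\infty$,

$$
h_n(0)-h_n(s)=ns-\tfrac12s^2+o(1),\qquad A_n(s)=-n+2s+o(1),\qquad B_n(s)=\frac{2s+o(1)}n .
$$

For large $n$ we have $A_n(2R^2)<0<B_n(2R^2)$, so $R$ is transitional. Moreover,

$$
\psi_n(R)=(16nR^2-64R^4)+16R^2(-n+4R^2)+o(1)\longrightarrow0.
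$$

On the other hand, (8) and $2\|x\|^2=\alpha+\beta$ give

$$
\operatorname{Var}\mathcal E_n(x)=4n\alpha-4\alpha^2+4\alpha(-n+\alpha+\beta)+o(1)\longrightarrow4\alpha\beta.
$$

Hence $\mathcal E_n(X)$ converges in law to $2\|X^-\|\|X^+\|Z$, where $Z$ is standard normal and independent of $X$. This limit is symmetric and has no atoms. For each fixed $\delta>1/2$, the quantile $b^*_\delta(X)$ therefore exceeds a positive constant for all large $n$.

If $pp'>1/2$ and $n$ is large, it follows that neither $\Phi^{-1}(p)\psi_n(R)$ nor $\Phi^{-1}(p)\sqrt{|\psi_n(R)|}$ bounds $b^*_{pp'}(X)$.

### A.2 The Square Root

Fix $pp'>1/2$ and a field from A.1 with $b^*_{pp'}(X)>0$. Replacing $u$ by $\varepsilon u$, with $\varepsilon>0$, multiplies this quantile by $\varepsilon$. It multiplies $\phi$, $\psi$, and $V$ by $\varepsilon^2$, and leaves the regimes unchanged. A bound without the square root therefore fails for small $\varepsilon$.

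### A.3 The Confidence Level

Take $p=p'=1/2$. The bound is then zero, while $1-pp'=3/4$. For large $n$, the fields of A.1 have $b^*_{3/4}(X)>0$.

### A.4 The Range of $p$

Let $p<1/2$, $h(s)=e^{-s}$, and $\Sigma=\varepsilon^2I_D$. Write $X=\varepsilon\xi$ with $\xi$ standard normal in $\mathbb R^{2D}$. By (1) and conditioning on $\xi$, we have $\mathcal E(X)/\varepsilon\to0$ in probability as $\varepsilon\downarrow0$. Hence $b^*_{pp'}(X)/\varepsilon\to0$.

The radius $R$ is a positive multiple of $\varepsilon$. By Corollary 7, $\Phi^{-1}(p)\sqrt{V(R)}/\varepsilon$ converges to a strictly negative number. The bound therefore fails for small $\varepsilon$.
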